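# Accelerated primal-dual hybrid gradient methods in arbitrary norms via sketched Bregman functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear primal-dual hybrid gradient (PDHG) methods need a strongly convex Bregman function of small range, and many norms have none. We show that a quadratic form decoded from random matrix-vector products can take its place. Let the primal variable lie in the unit ball of an arbitrary known norm on $\mathbb R^n$, and let the $m$ rows of the matrix have dual norm at most one. If the dual variable lies in the simplex, our method reaches expected duality gap $\varepsilon$ with $\tilde O(\varepsilon^{-4/3})$ matrix-vector products. For averages of convex losses with 1-Lipschitz derivatives, $\tilde O(\varepsilon^{-2/3})$ products give expected error $\varepsilon$. The hidden factors are polylogarithmic in $m$, $n$ and $1/\varepsilon$ and do not depend on the norm. We also construct norms, in dimension polynomial in $1/\varepsilon$, for which deterministic methods need $\Omega(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-1})$ products. Thus multiplicative weights and Frank–Wolfe have the best deterministic exponents over all norms, and randomization improves both. Our bounds count products, not arithmetic operations, and we do not prove that the randomized exponents are optimal.

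**Keywords:** Convex optimization, primal-dual methods, Bregman divergences, matrix games, sketching, oracle complexity.

## 1 Introduction

### Overview

Primal-dual hybrid gradient methods minimize a convex function $g(x)+h(Ax)$ while touching the matrix $A$ only through products with $A$ and its transpose $A^*$. Darbon and Langlois [7] proposed a recipe for their nonlinear versions. One first picks norms in which the operator norm of $A$ is easy to obtain. One then picks Bregman functions that are strongly convex in those norms. The error after $N$ iterations is $O(1/N)$ in general and $O(1/N^2)$ for smooth problems.

The first choice is always available: if the codomain carries the $\ell_\infty$ norm, the operator norm is the largest dual norm of a row. The second choice is the obstacle. The error bounds grow with the range of the Bregman function, and this range can be of the order of the dimension.

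As an example, take logistic regression constrained by an arbitrary norm,
$$\min_{\|x\|\le1}\ \frac1m\sum_{i=1}^m\log\left(1+e^{-b_i\langle u_i,x\rangle}\right),\qquad \|u_i\|_*\le1,\quad b_i\in\{-1,1\}.\tag{1}$$
For the $\ell_1$ norm, the entropic method of [7] needs $\tilde O(\varepsilon^{-1/2})$ products. For the $\ell_\infty$ norm, every 1-strongly convex function varies by at least $n/2$ on the unit ball, and the recipe loses a power of $n$. The Frank–Wolfe method works in all norms, but it needs $O(1/\varepsilon)$ products. Games between a convex body and a simplex are in the same position. There, multiplicative weights works for all bodies and needs $\tilde O(\varepsilon^{-2})$ products.

This paper asks whether any acceleration survives when nothing is assumed about the norm. We show that it does for randomized methods and that it does not for deterministic ones. In particular, problem (1) can be solved with $\tilde O(\varepsilon^{-2/3})$ products in every norm. The method learns its Bregman function from the matrix.

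### Related work

The convergence of the linear PDHG method was established by Chambolle and Pock [4]. Nonlinear versions were developed in [5, 7, 13]. Like mirror prox [22] and smoothing [24], they rely on strong convexity. As far as we know, the best bounds valid for all convex bodies without a power of the dimension are $O(1/\varepsilon)$ for smooth problems [10] and $O(\varepsilon^{-2}\log m)$ for games [1, 27]. Guzmán and Nemirovski [11] showed that the first is nearly optimal for black-box smooth functions on high-dimensional cubes.

Faster methods exist for particular bodies. Sherman [28] obtained $\tilde O(1/\varepsilon)$ for the cube, using the absolute values of the entries as well as products. Karmarkar, O'Carroll and Sidford [15] obtained $\tilde O(\varepsilon^{-2/3})$ for the simplex and the Euclidean ball. This matches the deterministic lower bound of Kornowski and Shamir [16]; see [31] for randomized lower bounds. We do not improve these special cases.

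Our proofs borrow several ideas. Preconditioning by sampled or sketched data is standard in the Euclidean setting [6, 12]. Random halving, contraction and $K$-convexity were combined by Talagrand [30]. Averaging an estimator over subsamples is Breiman's bagging [3], whose stability is studied in [29]. Splitting off high degrees with a Euclidean norm comes from Pisier's $K$-convexity estimate [26]. Applying Markov's inequality to a vector-valued noise semigroup is an idea used by Eskenazis and Ivanisvili [8]. Proximal centers at dyadic time scales, used to amortize the cost of learning a matrix, are due to [15]. Our lower bound combines the resisting oracles of [16, 21] with a tree norm in the spirit of James [14].

### Our contributions

The main result is Proposition 3.1. For any norm and any matrix whose rows lie in the dual unit ball, $\tilde O(s)$ nonadaptive products yield a positive semidefinite quadratic form $q$ such that, for all $x$,
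$$q(x)\le\tilde O(1)\|x\|^2,\qquad \frac1m\|Ax\|_2^2\le q(x)+\delta\|x\|^2,\qquad \mathbb E\delta=\tilde O(s^{-1/2}).$$
Its proof rests on Lemma 2.1. That lemma turns random constraints that control each fixed linear functional into an estimate in norm, at a cost polylogarithmic in the dimension.

Section 4 uses $q$ as the primal Bregman function, Section 5 gives applications, and Section 6 gives the deterministic lower bounds. Table 1 summarizes the outcome. Throughout, $\tilde O$ hides polylogarithmic factors in the dimensions and in the other parameters of the bound.

| Problem | Deterministic | Randomized, in expectation |
|---|---|---|
| Dual variable in the simplex | $\Omega(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-4/3})$ |
| Average of 1-smooth convex losses | $\Omega(\varepsilon^{-1})$ | $\tilde O(\varepsilon^{-2/3})$ |

*Table 1: Products needed for accuracy $\varepsilon$ on the unit ball, with rows in the dual unit ball. The upper bounds hold for all norms. The lower bounds hold for some norm in dimension polynomial in $1/\varepsilon$.*

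## 2 Setup

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and let $A$ be an $m\times n$ matrix with rows $a_1,\dots,a_m$. The primal objective and the Lagrangian are
$$P(x)=g(x)+h(Ax),\qquad \mathcal L(x,y)=g(x)+\langle y,Ax\rangle-h^*(y).$$
The duality gap of a pair in $\operatorname{dom}g\times\operatorname{dom}h^*$ is
$$\operatorname{Gap}(\bar x,\bar y)=\sup_{x\in\operatorname{dom}g,\ y\in\operatorname{dom}h^*}\{\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\}\ge0.$$
We write $\Delta_m$ for the probability simplex and $D(y,y')=\sum_iy_i\ln(y_i/y_i')$ for the relative entropy. For nonnegative weights $\pi$, we set
$$H_\pi(x)=\sum_{i=1}^m\pi_i\langle a_i,x\rangle^2.$$

A method knows the norm, the functions $g$ and $h$, and the constants below. It learns about $A$ only through *products* $Ax$ or $A^*y$ with vectors of its choice. All other computations are exact and are not counted. Ties between minimizers are broken by a fixed rule.

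#### Assumptions

- **(A1)** The rows satisfy $\|a_i\|_*\le\rho$.
- **(A2)** The function $g$ is proper, lower semicontinuous and convex.
- **(A3)** Any two points of $\operatorname{dom}g$ are at distance at most $2R$.
- **(A4)** The function $h^*$ is proper, lower semicontinuous and convex. Its domain lies in $\Delta_m$ and contains a vector with positive entries.
- **(A5)** We have $h(u)=\frac1m\sum_ih_i(u_i)$, where each $h_i$ is convex with a $\beta$-Lipschitz derivative.

Assumptions (A4) and (A5) are alternatives, describing nonsmooth and smooth problems. None of the assumptions restricts the norm. The following lemma is what allows this generality.

**Lemma 2.1.** *Let $Z$ be a normed space of dimension $p$, let $M,\eta>0$, and let $\omega$ be a random variable with finitely many values. For each value, let $\mathcal C(\omega)\subset Z$ be a nonempty bounded set. Suppose that*
$$\mathbb E\sup_{z\in\mathcal C(\omega)}\langle z^*,z\rangle\le\eta\qquad\text{for each fixed }z^*\text{ with }\|z^*\|_{Z^*}\le1.\tag{2}$$
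*Let $d\ge1$ be an integer with $2^d\ge pM^2/\eta^2$, let $K=3d^3$, and let $\omega_1,\dots,\omega_K$ be independent copies of $\omega$. For each $S\subseteq\{1,\dots,K\}$, let $z_S$ be a function of $(\omega_r)_{r\in S}$ alone such that $\|z_S\|_Z\le M$ and $z_S\in\mathcal C(\omega_r)$ for all $r\in S$. Then*
$$\mathbb E\Big\|2^{-K}\sum_Sz_S\Big\|_Z\le9\eta.$$

*Proof.* See Appendix B. ∎

A union bound over the dual ball would involve exponentially many functionals. The lemma avoids it because it bounds only the average of the vectors $z_S$.

## 3 The sketched Bregman function

Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian variables. For a matrix $E$ with rows $e_1,\dots,e_B$, define its Gaussian complexity
$$\mathcal G(E)=\frac1B\,\mathbb E_\gamma\Big\|\sum_{i=1}^B\gamma_ie_i\Big\|_*.$$
When $\mathcal G(E)$ is small, a random half of the rows represents $E$ uniformly on the unit ball. Our first step subtracts from a matrix the part that makes this quantity large.

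Let $F$ be a $B\times n$ matrix with $B\ge2$ and rows in the dual unit ball. Given an integer $s\ge1$, set $d=\lceil\log_2(Bns)\rceil$ and $K=3d^3$. Draw independent uniform sign matrices $G_1,\dots,G_K\in\{-1,1\}^{B\times s}$ and obtain all $F^*G_r$. For $S\subseteq\{1,\dots,K\}$, let $F_S$ be the matrix of least Frobenius norm that has rows in the dual unit ball and satisfies
$$F_S^*G_r=F^*G_r\qquad(r\in S).$$
The estimate is
$$\hat F=2^{-K}\sum_SF_S.\tag{3}$$

**Lemma 3.1.** *The rows of $\hat F$ lie in the dual unit ball, and $\mathbb E\,\mathcal G(F-\hat F)\le C\ln(2n)/\sqrt s$ for a universal constant $C$.*

*Proof.* See Appendix C, Parts 1 and 2. ∎

Now let $\rho=1$ and $\pi\in\Delta_m$. We construct $q$ in four steps.

1. Choose $L$ with $2m\le2^L<4m$. Form a list $I_0$ of $2^L$ rows by repeating $a_i$ exactly $\lceil m\pi_i\rceil$ times and padding with zero rows.
2. For $j<L$, split $I_j$ into consecutive pairs. Keep one row of each pair, uniformly and independently, to form $I_{j+1}$. Let $F_j$ be the matrix with rows $I_j$.
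3. For $j<L$, compute $\hat F_j$ by (3) with fresh signs. Read the single row of $F_L$ and set $\hat F_L=F_L$.
4. Writing $|\cdot|_j$ for the root mean square over $I_j$, return
$$q(x)=72(L+1)\sum_{j=0}^L|\hat F_jx|_j^2.\tag{4}$$

For general $\rho$, apply the construction to $A/\rho$ and multiply $q$ by $\rho^2$. Below,
$$\Theta=C_0\ln^2(2m)\ln(2n)\ge1,$$
where $C_0$ is a sufficiently large universal constant.

**Proposition 3.1.** *Assume (A1). Let $\pi\in\Delta_m$ and let $s\ge1$ be an integer. Then:*

*(a) The construction uses $O(s\ln^4(2mns))$ products with $A^*$. The vectors multiplied depend neither on $A$ nor on the norm.*

*(b) We have $0\le q(x)\le\Theta\rho^2\|x\|^2$ for all $x$.*

*(c) There is a random variable $\delta\ge0$ with $\mathbb E\delta\le\Theta/\sqrt s$ such that*
$$H_\pi(x)\le q(x)+\delta\rho^2\|x\|^2\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* See Appendix C, Part 3. ∎

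Part (c) holds for all $x$ simultaneously, so it applies to iterates that depend on the sketch. The methods below never need the value of $\delta$.

## 4 Accelerated primal-dual hybrid gradient methods

### 4.1 Accelerated method for nonsmooth problems

We describe the method for $\rho=R=1$. The general case reduces to this one on dividing the norm by $R$ and the Lagrangian by $\rho R$.

The relevant weights $\pi$ are now the dual iterates, which change at every step. We therefore sketch only the increments of their coordinatewise running maximum. A memory term in the dual step controls the mass of this maximum.

Given integers $N,s\ge1$, set
$$J=1+\lceil\log_2N\rceil,\qquad V=\Theta\left(1+N/\sqrt s\right),\qquad\sigma=\frac1{6J\sqrt V}.$$
Take $x_{-1}=x_0\in\operatorname{dom}g$, let $y_k$ be the uniform vector for $k\le0$, and set $\bar y_0=0$ and $q_0=0$. For $k=1,\dots,N$, compute
$$\begin{aligned}
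y_k&=\arg\max_y\Big\{\langle y,A(2x_{k-1}-x_{k-2})\rangle-h^*(y)-\frac1\sigma\sum_{l=0}^{J-1}2^{-l}D(y,y_{k-2^l})\Big\},\\
\bar y_k&=\max(\bar y_{k-1},y_k),\qquad q_k=q_{k-1}+\tilde q_k,\\
x_k&\in\arg\min_x\big\{g(x)+\langle y_k,Ax\rangle+2\sigma q_k(x-x_{k-1})\big\}.
\end{aligned}\tag{5}$$
To define $\tilde q_k$, let $\nu(k)$ be the largest power of two dividing $k$, and put
$$\pi_k=\bar y_k-\bar y_{k-\nu(k)},\qquad\mu_k=\|\pi_k\|_1,\qquad W_k=\|\bar y_k\|_1,\qquad s_k=\lceil s\mu_k/W_k\rceil.$$
If $\mu_k=0$, set $\tilde q_k=0$. Otherwise, $\tilde q_k$ is $\mu_k$ times the form (4) for the weights $\pi_k/\mu_k$ and sketch size $s_k$, drawn with fresh randomness.

**Proposition 4.1.** *Assume (A1)–(A4), and let $X_N$ and $Y_N$ be the averages of $x_1,\dots,x_N$ and $y_1,\dots,y_N$. Then:*

*(a) Method (5) uses $O\big((N+s\ln^2(2N))\ln^4(2mns)\big)$ products.*

*(b) We have*
$$\mathbb E\operatorname{Gap}(X_N,Y_N)\le7J^2(1+\ln m)\sqrt\Theta\,\rho R\left(\frac1N+\frac1{N^{1/2}s^{1/4}}\right).$$

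*(c) For $0<\varepsilon\le\rho R$, the choice $s=N$ gives expected gap at most $\varepsilon$ with $\tilde O((\rho R/\varepsilon)^{4/3})$ products.*

*Proof.* See Appendix D. ∎

### 4.2 Accelerated method for smooth problems

Under (A5), one sketch with uniform weights suffices. As in [7, Section 5.1], the dual Bregman function is $h^*$ itself. The dual step then evaluates $\nabla h$ at an averaged point [18], and the method takes the form studied by Auslender and Teboulle [2].

Let $\tau_k=k+1$, $t_k=k(k+1)/2$ and $X_0=x_0\in\operatorname{dom}g$. For $k=0,\dots,N-1$, compute
$$\begin{aligned}
w_k&=(t_kX_k+\tau_kx_k)/t_{k+1},\qquad y_{k+1}=\nabla h(Aw_k),\\
x_{k+1}&\in\arg\min_x\Big\{g(x)+\langle y_{k+1},Ax\rangle+\frac\beta{\tau_k}q(x-x_k)\Big\},\\
X_{k+1}&=(t_kX_k+\tau_kx_{k+1})/t_{k+1}.
\end{aligned}\tag{6}$$

**Proposition 4.2.** *Assume (A1)–(A3) and (A5). Let $q$ and $\delta$ be given by Proposition 3.1 with uniform weights. Then:*

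*(a) After the sketch, method (6) uses $2N$ products, and*
$$P(X_N)-\min P\le8\beta\rho^2R^2\left(\frac\Theta{N^2}+\frac\delta N\right).$$

*(b) For $0<\varepsilon\le\beta\rho^2R^2$, the choice $s=N$ gives expected error at most $\varepsilon$ with $\tilde O((\beta\rho^2R^2/\varepsilon)^{2/3})$ products in total.*

*Proof.* See Appendix E, Part 1. ∎

**Remark 4.1.** With $s=N^2$, the two methods have expected errors $\tilde O(1/N)$ and $\tilde O(1/N^2)$. These are the iteration rates of [7], now in every norm, at the price of larger sketches.

### 4.3 Accelerated method for smooth and strongly convex problems

The same sketch can be reused after a restart. We need only the following consequence of strong convexity.

- **(A6)** There are $\mu>0$ and a minimizer $x_\star$ such that $P(x)-P(x_\star)\ge\frac\mu2\|x-x_\star\|^2$ for all $x$.

**Proposition 4.3.** *Assume (A1), (A2), (A5) and (A6), and let $\kappa=\max(1,\beta\rho^2/\mu)$. Suppose that a point $x_0\in\operatorname{dom}g$ and a bound $R\ge\|x_0-x_\star\|$ are given. For every integer $j\ge1$, restarting method (6) uses $j\cdot\tilde O(\kappa^{2/3})$ products and, with probability at least $9/10$, returns a point within distance $2^{-j}R$ of $x_\star$.*

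*Proof.* See Appendix E, Part 2. ∎

## 5 Applications to machine learning

### 5.1 Norm-constrained classification

Problem (1) satisfies (A1)–(A3) and (A5) with $a_i=-b_iu_i$, $\rho=R=1$ and $\beta=1/4$. Proposition 4.2 gives expected error $\varepsilon$ with $\tilde O(\varepsilon^{-2/3})$ products.

The hinge loss is covered by Proposition 4.1. Append $m$ zero rows to $A$. Let $h^*(y)=-\sum_{i\le m}y_i$ on the set of $y\ge0$ with $y_i+y_{m+i}=1/m$ for all $i\le m$, and let $h^*=+\infty$ elsewhere. Then (A4) holds and $h(Ax)$ is the average hinge loss. Hence $\tilde O(\varepsilon^{-4/3})$ products suffice in any norm.

### 5.2 Matrix games over a convex body

Let $\mathcal K\subset\mathbb R^n$ be a known convex body, not necessarily symmetric, and let $b$ be a known vector. Consider
$$\min_{x\in\mathcal K}\ \max_i\ (\langle a_i,x\rangle-b_i).$$
This is the additive form of the problem of Plotkin, Shmoys and Tardos [27]. Suppose that each function $\langle a_i,\cdot\rangle$ varies by at most a known amount $w$ on $\mathcal K$. In the norm with unit ball $\mathcal K-\mathcal K$, we may take $\rho=w$ and $R=1/2$. For $\varepsilon\le w/2$, Proposition 4.1 gives expected error $\varepsilon$ with $\tilde O((w/\varepsilon)^{4/3})$ products. The same bound holds if entropy regularization is added to the dual variable.

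## 6 Lower bounds for deterministic methods

The next result shows that randomization is necessary for the gains in Propositions 4.1 and 4.2.

**Proposition 6.1.** *For every integer $T\ge1$, there are $m=4(T+1)$, a vector $b\in\mathbb R^m$, and a norm on $\mathbb R^n$ with $n=O(T^{13}\ln(2T))$, with the following property. Take any deterministic method that uses at most $T$ products and returns a point $\hat x$ of the unit ball. Then there is a matrix $A$ with rows in the dual unit ball such that:*

*(a)* $\displaystyle\ \|A\hat x-b\|_\infty-\min_{\|x\|\le1}\|Ax-b\|_\infty\ge\frac1{5\sqrt{T+1}}$;

*(b)* $\displaystyle\ \frac1{2m}\|A\hat x-b\|_2^2-\min_{\|x\|\le1}\frac1{2m}\|Ax-b\|_2^2\ge\frac1{40(T+1)}$.

*Proof.* See Appendix F. ∎

The problem in (a) satisfies (A4) with the $2m$ rows $\pm a_i$, and the problem in (b) satisfies (A5) with $\beta=1$. On these instances, our randomized methods reach half of the stated errors, in expectation, with $\tilde O(T^{2/3})$ products.

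## 7 Discussion

For matrices with rows bounded in the dual norm, randomized primal-dual methods beat the rates of multiplicative weights and Frank–Wolfe in every norm, up to factors polylogarithmic in the dimensions. Deterministic methods cannot do so.

Two limitations remain. First, the estimator (3) solves many convex programs over the dual ball, so we obtain no improvement in running time. Second, we have no matching randomized lower bound. If Proposition 3.1 held with $\mathbb E\delta=\tilde O(1/s)$, the same methods would need only $\tilde O(\varepsilon^{-1})$ and $\tilde O(\varepsilon^{-1/2})$ products. We have neither proved nor refuted that stronger estimate.

## Appendix A. Facts from analysis and probability

Below, $\epsilon_i$ denotes independent uniform signs.

**Fact A.1** (John's theorem [26]). A normed space of dimension $p$ has a Euclidean norm $|\cdot|$ with $\|z\|\le|z|\le\sqrt p\|z\|$.

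**Fact A.2** (Markov's inequality [20]). A real polynomial $\varphi$ of degree at most $d$ satisfies $\sup_{[0,1]}|\varphi'|\le2d^2\sup_{[0,1]}|\varphi|$. By duality, the same holds for polynomials with values in a normed space.

**Fact A.3** (Hoeffding decomposition [25, Chapter 8]). A function $f$ of independent variables $\omega_1,\dots,\omega_K$ with values in a Euclidean space has an $L_2$-orthogonal decomposition $f=\sum_If_I$, which is linear in $f$. If $f$ depends only on the variables in $S$, then $f_I=0$ unless $I\subseteq S$. Let $T_tf$ be the expectation of $f$ after each variable is independently resampled with probability $1-t$. Then $T_tf=\sum_It^{|I|}f_I$. By Jensen's inequality, $\mathbb E\|T_tf\|\le\mathbb E\|f\|$ in any norm.

**Fact A.4** (Comparison and contraction [19, Chapter 4]).

(i) In any norm, $\mathbb E\|\sum\epsilon_iv_i\|\le\sqrt{\pi/2}\,\mathbb E\|\sum\gamma_iv_i\|$. Deleting terms does not increase either expectation.

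(ii) If $U$ is a bounded set of vectors and $\varphi$ is $c$-Lipschitz on an interval containing their entries, then $\mathbb E\sup_{u\in U}\sum\epsilon_i\varphi(u_i)\le c\,\mathbb E\sup_{u\in U}\sum\epsilon_iu_i$.

**Fact A.5** (Pisier's $K$-convexity estimate [26, Chapter 2]). There is a universal constant $C_1$ such that, for every norm on $\mathbb R^n$ and every measurable map $f(\gamma_1,\dots,\gamma_B)$ into its unit ball, the vectors $x_i=\mathbb E[\gamma_if]$ satisfy
$$\Big(\mathbb E\Big\|\sum_i\gamma_ix_i\Big\|^2\Big)^{1/2}\le C_1\ln(2n).$$

**Fact A.6** (Proximal steps and entropy). Let $\psi$ be proper, lower semicontinuous and convex. Parts (i) and (ii) are the three-point inequality [5]. Parts (iii) and (iv) are the Hellinger bound and the Gibbs variational inequality.

(i) If $q$ is a positive semidefinite form and $\hat x$ minimizes $\psi+q$, then $(\psi+q)(x)\ge(\psi+q)(\hat x)+q(x-\hat x)$.

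(ii) Suppose that $\operatorname{dom}\psi\subseteq\Delta_m$ contains a positive vector, and let $c>0$. The minimizer $\hat y$ of $\Psi(y)=\psi(y)+c\sum y_i\ln y_i$ is positive, and $\Psi(y)\ge\Psi(\hat y)+cD(y,\hat y)$.

(iii) For $y,y'\in\Delta_m$, we have $\sum_i(\sqrt{y_i'}-\sqrt{y_i})^2\le D(y',y)$.

(iv) For $y,y'\in\Delta_m$, we have $\langle y',u\rangle\le D(y',y)+\ln\sum_iy_ie^{u_i}$.

## Appendix B. Proof of Lemma 2.1

Let $f=2^{-K}\sum_Sz_S$ and $\alpha=1/(4d^2)$, and write $\|f\|_{L_1}=\mathbb E\|f\|_Z$. The proof has three parts. We show that $T_{1-\alpha}f$ is small, that $f$ is close to a function of degree $d$, and that $T_{1-\alpha}f$ is therefore close to $f$.

**Part 1.** Fix the values of $\omega_1,\dots,\omega_K$, a set $S$, and a functional $z^*$ of norm at most one. Resample each variable with probability $\alpha$, and condition on which variables are resampled.

If some $r\in S$ is resampled, the new value of $z_S$ lies in $\mathcal C(\omega_r')$ for a fresh variable $\omega_r'$. Its expected pairing with $z^*$ is then at most $\eta$, by (2). Otherwise the pairing is at most $M$. Since $z^*$ was arbitrary, we have the pointwise bound
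$$\|T_{1-\alpha}z_S\|_Z\le\eta+M(1-\alpha)^{|S|}.$$
Average over $S$ to get
$$\|T_{1-\alpha}f\|_{L_1}\le\eta+M(1-\alpha/2)^K\le\eta+Me^{-3d/8}\le2\eta.\tag{7}$$
The last step uses $e^{-3d/8}\le2^{-d/2}\le\eta/M$.

**Part 2.** Take the Euclidean norm of Fact A.1. We have $f_I=2^{-K}\sum_{S\supseteq I}(z_S)_I$, a sum of $2^{K-|I|}$ terms. The Cauchy–Schwarz inequality gives
$$2^{|I|}\,\mathbb E|f_I|^2\le2^{-K}\sum_{S\supseteq I}\mathbb E|(z_S)_I|^2.$$
Sum over $I$ and use orthogonality:
$$\sum_I2^{|I|}\,\mathbb E|f_I|^2\le2^{-K}\sum_S\mathbb E|z_S|^2\le pM^2.$$
Define $\varphi(t)=\sum_{|I|\le d}t^{|I|}f_I$. For every $t\in[0,1]$,
$$\|T_tf-\varphi(t)\|_{L_1}\le\Big(\sum_{|I|>d}\mathbb E|f_I|^2\Big)^{1/2}\le2^{-d/2}\sqrt p\,M\le\eta.\tag{8}$$

**Part 3.** By (8) and Fact A.3, $\|\varphi(t)\|_{L_1}\le\|f\|_{L_1}+\eta$ on $[0,1]$. Fact A.2 then gives
$$\|\varphi(1)-\varphi(1-\alpha)\|_{L_1}\le2d^2\alpha\,(\|f\|_{L_1}+\eta)=\tfrac12(\|f\|_{L_1}+\eta).$$
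Combine this with (7), and with (8) at $t=1$ and $t=1-\alpha$:
$$\|f\|_{L_1}\le4\eta+\tfrac12(\|f\|_{L_1}+\eta).$$
Hence $\|f\|_{L_1}\le9\eta$. ∎

## Appendix C. Proofs of Lemma 3.1 and Proposition 3.1

We first verify hypothesis (2), then deduce the lemma, and finally analyze the halving.

**Part 1.** Let $Z$ be the space of $B\times n$ matrices with the norm
$$\|E\|_Z=\sup\Big\{\sum_i\langle e_i,x_i\rangle:\ \mathbb E\Big\|\sum_i\gamma_ix_i\Big\|^2\le1\Big\}.$$
The tuples $(x_i)$ in this supremum form the unit ball of $Z^*$. For a sign matrix $G\in\{-1,1\}^{B\times s}$, let
$$\mathcal C(G)=\{E:\ E^*G=0,\ \|e_i\|_*\le2\text{ for all }i\}.$$

Fix a tuple in the unit ball of $Z^*$ and put $\Gamma=GG^*$, so that $\Gamma_{ii}=s$. If $E\in\mathcal C(G)$, then $\sum_i\Gamma_{ij}e_i=0$ for each $j$. Pair this identity with $x_j$ and sum over $j$:
$$s\sum_i\langle e_i,x_i\rangle=-\sum_i\Big\langle e_i,\sum_{j\ne i}\Gamma_{ij}x_j\Big\rangle\le2\sum_i\Big\|\sum_{j\ne i}\Gamma_{ij}x_j\Big\|.$$
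The right side does not depend on $E$. For fixed $i$, the products $G_{il}G_{jl}$ with $j\ne i$ and $l\le s$ are independent signs. By Fact A.4(i), each norm on the right has expectation at most $\sqrt{\pi s/2}$. Thus (2) holds with $\eta=3B/\sqrt s$.

**Part 2.** Every tuple in the unit ball of $Z^*$ satisfies $\|x_i\|\le1$, because $x_i=\mathbb E[\gamma_i\sum_j\gamma_jx_j]$. Hence $z_S=F-F_S$ satisfies $\|z_S\|_Z\le M=2B$. It depends only on $(G_r)_{r\in S}$ and belongs to $\mathcal C(G_r)$ for each $r\in S$. With $p=Bn$, we have $pM^2/\eta^2\le Bns\le2^d$. Lemma 2.1 gives
$$\mathbb E\|F-\hat F\|_Z\le27B/\sqrt s.$$

For any matrix $E$, choose a measurable $f(\gamma)$ in the unit ball that attains the norm of $\sum\gamma_ie_i$. By Fact A.5,
$$B\,\mathcal G(E)=\sum_i\langle e_i,\mathbb E[\gamma_if]\rangle\le C_1\ln(2n)\|E\|_Z.$$
This proves the estimate in Lemma 3.1. The bound on the rows of $\hat F$ follows from convexity.

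**Part 3.** We may take $\rho=1$. A product with any $F_j^*$ is one product with $A^*$. Each of the $L$ estimates uses at most $3s\lceil\log_2(4mns)\rceil^3$ products, and the last row uses one. This proves (a). Since the rows of each $\hat F_j$ lie in the dual unit ball, $q(x)\le72(L+1)^2\|x\|^2$. This proves (b).

For $j<L$, let $E_j=F_j-\hat F_j$ and
$$\xi_j=\sup_{\|x\|\le1}\left(|E_jx|_j^2-|E_jx|_{j+1}^2\right)\ge0.$$
Condition on $I_j$ and $\hat F_j$, and let $e_1,\dots,e_B$ be the rows of $E_j$. The expression in the supremum equals
$$\frac1B\sum_{i=1}^{B/2}\epsilon_i\left(\langle e_{2i-1},x\rangle^2-\langle e_{2i},x\rangle^2\right),$$
where the independent signs $\epsilon_i$ record the halving. The square function is 4-Lipschitz on $[-2,2]$. Apply Fact A.4 to the odd and even rows separately, and then apply Lemma 3.1:
$$\mathbb E\xi_j\le8\sqrt{\pi/2}\ \mathbb E\,\mathcal G(E_j)\le11C\ln(2n)/\sqrt s.\tag{9}$$

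Since $|u|_{j+1}\le\sqrt2\,|u|_j$, every $x$ satisfies
$$|F_jx|_j\le|\hat F_jx|_j+|E_jx|_{j+1}+\sqrt{\xi_j}\,\|x\|\le3|\hat F_jx|_j+|F_{j+1}x|_{j+1}+\sqrt{\xi_j}\,\|x\|.$$
Iterate over $j$, square, and use the Cauchy–Schwarz inequality:
$$|F_0x|_0^2\le18(L+1)\sum_{j=0}^L|\hat F_jx|_j^2+2L\|x\|^2\sum_{j<L}\xi_j.$$
The choice of $I_0$ gives $H_\pi(x)\le(2^L/m)|F_0x|_0^2\le4|F_0x|_0^2$. Thus the inequality in (c) holds with $\delta=8L\sum_{j<L}\xi_j$, and (9) bounds $\mathbb E\delta$. ∎

## Appendix D. Proof of Proposition 4.1

Take $\rho=R=1$, and define
$$d_k=x_k-x_{k-1},\qquad\mathcal E=\sum_{k=1}^N\sum_{l=0}^{J-1}2^{-l}D(y_k,y_{k-2^l}).$$
The proof has four parts. We bound the running maximum, account for the sketches, derive a descent inequality, and combine the estimates. All random variables take finitely many values.

**Part 1.** Fix a coordinate $i$ and let $u_k=\sqrt{[y_k]_i}$. For $1\le k\le N$, let $M_l$ be the mean of $u_j$ over $k-2^l<j\le k$. Then $M_0=u_k$ and
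$$M_l-M_{l+1}=2^{-l-1}\sum_{k-2^l<j\le k}(u_j-u_{j-2^l}).$$
Since $2^{J-1}\ge N$, the difference $M_{J-1}-u_0$ is the mean of $u_j-u_{j-2^{J-1}}$ over $k-2^{J-1}<j\le k$. Telescoping and the Cauchy–Schwarz inequality give
$$(u_k-u_0)^2\le J\sum_{l=0}^{J-1}2^{-l}\sum_{j=1}^N(u_j-u_{j-2^l})^2.$$
The right side does not depend on $k$. Use $u_k^2\le2u_0^2+2(u_k-u_0)^2$, maximize over $k$, sum over $i$, and apply Fact A.6(iii):
$$W_N\le2+2J\mathcal E.\tag{10}$$

**Part 2.** The function $\nu(k)$ takes at most $J$ values. For each value, the intervals $(k-\nu(k),k]$ are disjoint. Also $\mu_k=W_k-W_{k-\nu(k)}$, and $1\le W_k\le N$ for $1\le k\le N$. Using $1-1/t\le\ln t$ on every interval except the first, we obtain
$$\sum_k\mu_k\le JW_N,\qquad\sum_k\mu_k/W_k\le J(1+\ln N).\tag{11}$$
Thus $\sum_ks_k\le N+sJ(1+\ln N)$, and each $s_k\le s$. Proposition 3.1(a) now proves (a).

The same proposition gives $\tilde q_k\le\Theta\mu_k\|\cdot\|^2$ and $H_{\pi_k}\le\tilde q_k+\delta_k\|\cdot\|^2$. Here $\delta_k=0$ if $\mu_k=0$. Otherwise, conditionally on everything before the $k$th sketch, $\delta_k$ has expectation at most
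$$\Theta\mu_k/\sqrt{s_k}\le\Theta\sqrt{\mu_kW_k/s}\le\Theta W_k/\sqrt s.$$

Starting from $k$ and repeatedly replacing $j$ by $j-\nu(j)$, as in a Fenwick tree [9], expresses $\bar y_k$ as a sum of at most $J$ distinct vectors $\pi_j$ with $j\le k$. Let $\bar\delta_k$ be the sum of the corresponding $\delta_j$. Since $y_k\le\bar y_k$,
$$H_{y_k}(x)\le q_k(x)+\bar\delta_k\|x\|^2\ \text{ for all }x,\qquad\mathbb E\bar\delta_k\le J\Theta\,\mathbb EW_N/\sqrt s.\tag{12}$$

**Part 3.** Fix $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}h^*$. Apply Fact A.6(i) and (ii) to the two proximal steps in (5) and add the results:
$$\begin{aligned}
\mathcal L(x_k,y)-\mathcal L(x,y_k)\le{}&2\sigma\left[q_k(x-x_{k-1})-q_k(x-x_k)-q_k(d_k)\right]\\
&+\frac1\sigma\sum_{l=0}^{J-1}2^{-l}\left[D(y,y_{k-2^l})-D(y,y_k)-D(y_k,y_{k-2^l})\right]\\
&+\langle y-y_k,A(d_k-d_{k-1})\rangle.
\end{aligned}$$
We sum each line over $k$. By (11), the first line contributes at most
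$$2\sigma\sum_k\tilde q_k(x-x_{k-1})-2\sigma\sum_kq_k(d_k)\le8\sigma\Theta JW_N-2\sigma\sum_kq_k(d_k).$$
For each $l$, we have $\sum_k[D(y,y_{k-2^l})-D(y,y_k)]\le2^l\ln m$. Hence the second line contributes at most $(J\ln m-\mathcal E)/\sigma$.

Since $d_0=0$, the third line sums to
$$\langle y-y_N,Ad_N\rangle+\sum_{k=1}^{N-1}\langle y_{k+1}-y_k,Ad_k\rangle.$$
The first term is at most 4. For the other terms, note that $\|2\sigma Ad_k\|_\infty\le1$. Fact A.6(iv), the bound $e^t\le1+t+t^2$ for $|t|\le1$, and (12) give
$$\langle y_{k+1}-y_k,Ad_k\rangle\le\frac{D(y_{k+1},y_k)}{2\sigma}+2\sigma H_{y_k}(d_k)\le\frac{D(y_{k+1},y_k)}{2\sigma}+2\sigma q_k(d_k)+8\sigma\bar\delta_k.$$
Add the three contributions, apply Jensen's inequality, and take the supremum over $x$ and $y$:
$$N\operatorname{Gap}(X_N,Y_N)\le\frac{J\ln m}\sigma+4-\frac{\mathcal E}{2\sigma}+8\sigma\Theta JW_N+8\sigma\sum_k\bar\delta_k.$$

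**Part 4.** By (12) and (10), the last two terms have total expectation at most
$$8\sigma JV\,\mathbb EW_N\le16\sigma JV+16\sigma J^2V\,\mathbb E\mathcal E.$$
The choice of $\sigma$ ensures that $16\sigma J^2V\le1/(2\sigma)$, so the terms containing $\mathcal E$ have a nonpositive sum. Therefore
$$N\,\mathbb E\operatorname{Gap}(X_N,Y_N)\le6J^2\sqrt V\ln m+4+\tfrac83\sqrt V\le7J^2(1+\ln m)\sqrt V.$$
This proves (b). Part (c) follows from (a) and (b). ∎

## Appendix E. Proofs of Propositions 4.2 and 4.3

**Part 1.** Let $\ell_k$ be the linearization of $h\circ A$ at $w_k$, let $d=x_{k+1}-x_k$, and let $H$ denote $H_\pi$ for uniform weights. By (A5),
$$h(AX_{k+1})\le\ell_k(X_{k+1})+\frac\beta2\frac{\tau_k^2}{t_{k+1}^2}H(d).$$
We have $t_{k+1}=t_k+\tau_k$ and $\tau_k^2\le2t_{k+1}$. Convexity and Proposition 3.1(c) give
$$t_{k+1}P(X_{k+1})\le t_kP(X_k)+\tau_k(\ell_k+g)(x_{k+1})+\beta q(d)+4\beta\rho^2R^2\delta.$$
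By Fact A.6(i), every $x\in\operatorname{dom}g$ satisfies
$$\tau_k(\ell_k+g)(x_{k+1})+\beta q(d)\le\tau_kP(x)+\beta q(x-x_k)-\beta q(x-x_{k+1}).$$
Sum over $k$ and use Proposition 3.1(b):
$$t_N(P(X_N)-P(x))\le4\beta\rho^2R^2(\Theta+N\delta).$$
Since $t_N\ge N^2/2$, this proves Proposition 4.2(a). For $s=N$, the expected error is at most $16\Theta\beta\rho^2R^2N^{-3/2}$, which proves (b).

**Part 2.** Take $s=N=\lceil(704\Theta\kappa)^{2/3}\rceil$ and compute one sketch. With probability at least $9/10$, we have $\delta\le10\Theta/\sqrt N$.

Run (6) after adding to $g$ the indicator of the ball of radius $R$ around $x_0$. This ball contains $x_\star$. On the event above, Proposition 4.2(a) gives
$$P(X_N)-P(x_\star)\le88\Theta\beta\rho^2R^2N^{-3/2}\le\mu R^2/8.$$
By (A6), $\|X_N-x_\star\|\le R/2$. Following the usual restart scheme [23], repeat from $X_N$ with radius $R/2$ and the same form $q$. The same event covers all $j$ stages, and each stage uses $2N$ products. ∎

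## Appendix F. Proof of Proposition 6.1

We construct the norm, answer the queries, bound the rows, and then estimate the error.

**Part 1.** Let $d=T+1$ and $B=10^4d^6$, and consider the rooted $B$-ary tree of depth $d$. Assign to each non-root node $v$ a Euclidean unit vector $c_v\in\mathbb R^n$ so that $|\langle c_v,c_w\rangle|\le1/B$ for $v\ne w$. Normalized random sign vectors achieve this with positive probability when $n=\lceil6dB^2\ln B\rceil$. Indeed, Hoeffding's inequality bounds the failure probability by $4B^{2d}e^{-n/(2B^2)}<1$.

Let $z_v$ be the sum of the vectors $c_w$ along the path from the root to $v$, including $v$. Then $\|z_v\|_2\le d$. The unit ball of the norm is the convex hull of all $\pm z_v$ and the Euclidean ball of radius $1/(2d)$.

**Part 2.** We allow the method to request both $Ax_t$ and $A^*y_t$ at each step $t\le T$, and we write $x_d=\hat x$. Let $m=4d$, let $r_0$ be the all-ones vector, let $r_d=0$, and let $v_0$ be the root.

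Once $x_t$ is known, let $\Pi_t$ be the orthogonal projection onto the span of $x_1,\dots,x_t$. The vectors $c_v$ of the $B$ children of $v_{t-1}$ have a Gram matrix of norm at most 2. Their projections therefore have squared lengths summing to at most $2d$. Choose a child $v_t$ with $\|\Pi_tc_{v_t}\|_2^2\le2d/B$, and set
$$u_t=c_{v_t}-\Pi_tc_{v_t}.$$

For $t\le T$, choose $r_t$ to be an extreme point of the section of $[-1,1]^m$ orthogonal to $y_1,\dots,y_t,r_0,\dots,r_{t-1}$. There are at most $2T$ equations, so at least $m-2T$ entries of $r_t$ equal $\pm1$. This is the standard extreme-point argument of discrepancy theory [17]. Hence $\|r_t\|_2^2\ge m/2$.

Define
$$A=\frac13\sum_{j=1}^d(r_{j-1}-r_j)u_j^*,\qquad b=\frac13r_0.$$
By orthogonality, only the terms $j<t$ contribute to $Ax_t$, and only the terms $j\le t$ contribute to $A^*y_t$. The answers can therefore be given at step $t$, and they agree with the final matrix.

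**Part 3.** For every $t$ and $v$, the number $\langle u_t,z_v\rangle$ differs from the indicator that $v_t$ lies on the path to $v$ by at most
$$d/B+d\sqrt{2d/B}\le0.015\,d^{-3/2}.$$
Let $v_j$ be the last of $v_0,\dots,v_d$ on that path. Telescoping gives
$$\|3Az_v-(r_0-r_j)\|_\infty\le0.03/\sqrt d.\tag{13}$$
In particular, $\|Az_v\|_\infty\le1$. Each row of $A$ also has Euclidean norm at most $2d/3$. Hence all rows lie in the dual unit ball.

**Part 4.** Taking $v=v_d$ in (13) gives a point of the unit ball with $\|Az_{v_d}-b\|_\infty\le0.01/\sqrt d$.

On the other hand, $\langle u_d,\hat x\rangle=0$, so
$$3(A\hat x-b)=\sum_{t=0}^T\lambda_tr_t\qquad\text{with}\quad\sum_{t=0}^T\lambda_t=-1.$$
The vectors $r_0,\dots,r_T$ are orthogonal. Thus
$$\|A\hat x-b\|_\infty^2\ge\frac1m\|A\hat x-b\|_2^2\ge\frac1{18}\sum_{t=0}^T\lambda_t^2\ge\frac1{18d}.$$
Since $1/\sqrt{18}-0.01>1/5$ and $1/36-0.00005>1/40$, both claims follow. ∎
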